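# Anomalous finite size corrections to random field ferromagnets on Erdős–Rényi graphs at positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Ising ferromagnet with constant coupling on Erdős–Rényi graphs of fixed mean degree, at positive temperature. The random fields are i.i.d., have finite variance and contain an independent Gaussian component. We prove that the finite size correction to the averaged free energy density behaves in one of three ways. It is $O(1/N)$ at a regular point, and of exact order $N^{-1/2}$ at phase coexistence. At every other point it is asymptotic to $-\mathcal A N^{-k/(2k-1)}$, for an integer $k\ge2$ and an explicit amplitude $\mathcal A>0$. For every $k$ and all sufficiently large mean degrees, we construct a model with this exponent whose cavity equation has exactly one solution. Replica symmetry and uniqueness of the state therefore guarantee no fixed exponent above $1/2$.

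## I. Introduction

A ferromagnet in a random field has no spin glass phase [3,4], so on a sparse random graph its free energy should be given by the replica symmetric cavity method. The rate at which a finite system approaches this value is a more delicate matter.

Ferrari, Lucibello, Morone, Parisi, Ricci-Tersenghi and Rizzo [1] used replica and cavity arguments to write the $1/N$ correction, for a system in a single pure state, as a series over open and closed chains. For Gaussian fields at zero temperature they also reported two anomalous regimes:

- a correction $N^{-2/3}$ at the critical point, supported by scaling arguments and simulations;
- a correction $N^{-1/2}$ in the ordered phase, later computed with replicas in Ref. [2].

We ask whether this list is complete, and how large the correction can be when there is only one state. We answer both questions at positive temperature, for i.i.d. fields of finite variance with a Gaussian component. The possible anomalous exponents are exactly
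$$\frac23,\ \frac35,\ \frac47,\ \frac59,\ \dots\qquad\text{and}\qquad\frac12 .$$
The classification holds for every mean degree and every ferromagnetic coupling. It gives a necessary and sufficient condition for the correction to be $O(1/N)$. The examples that realize the exponents need a large, fixed mean degree and a tuned field distribution.

On the complete graph, the hierarchy of degenerate critical points goes back to Ellis and Newman [5], and its random field version to Amaro de Matos and Perez [6]. There the partition function is a one-dimensional integral, a representation that sparse graphs lack. On sparse graphs, Dembo and Montanari [7] found the leading free energy in a uniform field. Its fluctuations were determined by Coja-Oghlan *et al.* [8] and, at the critical point, by Prodromidis and Sly [9]. Guerra and Toninelli [10] treated the zero field spin glass at high temperature. These results do not cover random fields of both signs.

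Our tools are the interpolation of Franz and Leone [11], the increment scheme of Aizenman, Sims and Starr [12], the Schwartz–Soffer inequality [13], and a cavity version of Stein's method (compare Ref. [14]). The Bethe formula for the leading term comes out along the way. We claim no novelty for it; see Ref. [15] for the Bethe lower bound in attractive models.

Section II defines the model and states the results. Section III studies the cavity equation. Section IV relates it to the finite system and settles regular points and coexistence. Section V treats critical points, and Section VI constructs the examples. Two technical proofs are given in the appendices.

## II. The model

We absorb the inverse temperature into the parameters and write
$$
\mathcal H=-J\sum_{i<j}C_{ij}\sigma_i\sigma_j-\sum_i h_i\sigma_i,\qquad
f_N=-\frac1N\,\mathbb E\log\sum_{\sigma\in\{\pm1\}^N}e^{-\mathcal H}.
$$
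Here $0<J<\infty$, and the $C_{ij}$ are independent Bernoulli variables of mean $z/N$, with $z>0$ fixed. The fields are i.i.d., independent of the graph, and distributed as
$$
h=h^0+\Delta\zeta,\qquad \Delta>0,\qquad \mathbb E(h^0)^2<\infty, \tag{1}
$$
where $\zeta$ is a standard Gaussian independent of $h^0$. These assumptions hold throughout.

Put $\theta=\tanh J$ and $u(x)=\operatorname{artanh}(\theta x)$. For a finite list $\mathbf x$ of points of $[-1,1]$, let
$$
\Xi(h,\mathbf x)=\log\sum_{\sigma=\pm1}e^{h\sigma}\prod_j(1+\theta\sigma x_j),\qquad
\Psi(h,\mathbf x)=\partial_h\Xi=\tanh\Big(h+\sum_ju(x_j)\Big).
$$
Let $\mathcal P$ be the set of probability measures on $[-1,1]$. We write $\mu[f]=\int f\,d\mu$ and $\mathsf m(\mu)=\int x\,\mu(dx)$.

For $P\in\mathcal P$, take $\mathbf x$ to be a Poisson process of intensity $zP$. Define $T^HP$ as the law of $\Psi(h+H,\mathbf x)$, and put $\psi^H(P)=\mathbb E\,\Xi(h+H,\mathbf x)$. We omit the uniform field $H$ when it is zero. The cavity equation is $P=TP$, and the Bethe functional is
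$$
\mathcal B(P)=\psi(P)-\frac z2K(P),\qquad K(\mu,\mu')=\iint\log(1+\theta xy)\,\mu(dx)\mu'(dy),
$$
with $K(\mu)=K(\mu,\mu)$.

The solutions of the cavity equation form a nonempty, weakly compact set. Let $\phi$ be the maximum of $\mathcal B$ on this set, and call the maximizers *equilibrium solutions*. Let $m_+$ and $m_-$ be their largest and smallest magnetizations $\mathsf m(P)$, and put
$$f_0=-\phi-\frac z2\log\cosh J .$$

Suppose there is only one equilibrium solution $P_*$, with magnetization $m_*$. Lemma 2 will show that the solutions of $P=T^HP$ near $(P_*,0)$ form an analytic curve. Along it the equation of state is
$$
H=g\,(m-m_*)^{2k-1}(1+o(1)),\qquad m=\mathsf m(P), \tag{2}
$$
for some $g>0$ and some integer $k\ge1$. We call $k$ the *order* of $P_*$.

**Theorem 1.** Under the assumptions above, exactly one of the following holds.

1. The equilibrium solution is unique and has order $1$. Then $f_N=f_0+O(1/N)$.
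2. It is unique and has order $k\ge2$. Then
$$f_N=f_0-(\mathcal A+o(1))\,N^{-k/(2k-1)},$$
where $\mathcal A>0$ is given by Eq. (23).
3. There are several equilibrium solutions. Then $m_+>m_-$ and, for some finite $C$,
$$\frac{\Delta}{8}(m_+-m_-)^2-o(1)\ \le\ \sqrt N\,(f_0-f_N)\ \le\ C .$$

**Theorem 2.** For every $k\ge2$ and every sufficiently large $z$, there are a coupling $J$ and a symmetric field law of the form (1), with $h^0$ bounded, for which the cavity equation has exactly one solution and this solution has order $k$.

Below, $c$ and $C$ are positive constants that depend neither on $N$ nor on the interpolation parameter $t$. We freely use the Mecke formula, the differentiation formula and the Poincaré inequality for Poisson processes [16].

## III. Analysis of the cavity equation

### A. Leading free energy

Let $V$ be the Sobolev space of order $7/4$ on $(-1,1)$, modulo constants. Let $\mathbb X$ be its dual Hilbert space, with norm $\|\cdot\|$. A signed measure of zero mass is described by its *tail* $G_\mu(x)=\mu((x,1])$, through $\mu[f]=\int f'G_\mu$.

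Since $V\subset C^1$, we have $\|\mu\|\le C\|G_\mu\|_{L^1}$. In particular $\|\delta_x-\delta_y\|\le C|x-y|$, and $\mathcal P$ is compact in this norm. The form $K$ is bounded on $\mathbb X$, and for measures of zero mass
$$
K(\mu,\mu')=\iint\frac{\theta}{(1+\theta xy)^2}\,G_\mu(x)G_{\mu'}(y)\,dx\,dy .
$$

Write $P\preceq Q$ if $G_{Q-P}\ge0$. This is the stochastic order. Its lattice operations $\vee$ and $\wedge$ are the pointwise maximum and minimum of tails. The map $T^HP$ is increasing in $P$ and in $H$, and
$$
P\preceq Q\ \Longrightarrow\ \|Q-P\|\le C\,\mathsf m(Q-P),\qquad K(Q-P)\ge c\|Q-P\|^2. \tag{3}
$$

Fix an equilibrium solution $P_*$ and put $m_*=\mathsf m(P_*)$. For $t\in[0,1]$ and $s=1-t$, define
$$
T_t^HP=T^H(tP+sP_*),\qquad X_t^H(P)=P-T_t^HP,
$$
$$
\mathcal B_t^H(P)=\psi^H(tP+sP_*)-\frac z2\big[tK(P)+sK(P_*)\big].
$$
Adding a point $x$ to $\mathbf x$ increases $\Xi$ by $\log(1+\theta x\Psi)$. Hence $D\psi^H(P)\mu=zK(T^HP,\mu)$, and
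$$
D\mathcal B_t(P)\mu=zt\,K(T_tP-P,\mu). \tag{4}
$$
Expanding the quadratic form gives
$$
\mathcal B_t(P)=\mathcal B(tP+sP_*)-\frac z2\,ts\,K(P-P_*). \tag{5}
$$

**Lemma 1.**

(a) If $P\preceq T_tP$ or $P\succeq T_tP$, then $\mathcal B_t(P)\le\phi$.

(b) If $t<1$, $P=T_tP$ and $P\ne P_*$, then $\mathcal B_t(P)<\phi$.

(c) If there are several equilibrium solutions, then $m_+>m_-$.

*Proof.* Suppose $P\preceq T_tP$. Every $Q$ on the segment from $P$ to $T_tP$ satisfies $T_tQ\succeq T_tP\succeq Q$. By (4), $\mathcal B_t$ is nondecreasing along this segment. The iterates of $P$ therefore increase to a fixed point of $T_t$ whose value is at least $\mathcal B_t(P)$. The reverse order is treated in the same way. This proves (a) for $t=1$, and reduces (a) to (b) for $t<1$.

Now let $P=T_tP$. Put $S=P\vee P_*$, $R=P\wedge P_*$ and $\mu=S-P_*=P-R$. For $0\le r\le1$, the tail of $T_t(P_*+r\mu)-T_t(R+r\mu)$ is nonnegative and is at least that of $P_*-P$. It is therefore at least that of $P_*-R$. Integrating (4) along the two parallel segments yields
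$$
\mathcal B_t(P)+\phi\le\mathcal B_t(S)+\mathcal B_t(R). \tag{6}
$$

The measure $\tilde S=tS+sP_*$ satisfies $\tilde S\preceq S\preceq T_tS=T\tilde S$, so $\mathcal B(\tilde S)\le\phi$. The same bound holds for $tR+sP_*$. By (5) and (6),
$$\mathcal B_t(P)\le\phi-\frac z2\,ts\,[K(S-P_*)+K(R-P_*)].$$
This proves (b) for $0<t<1$. At $t=0$ the only fixed point is $P_*$.

Finally, let $t=1$ and let $P\ne P_*$ be an equilibrium solution. Then (6) and (a) force $\mathcal B(S)=\mathcal B(R)=\phi$. The iterates of $S$ and of $R$ converge to equilibrium solutions with different magnetizations. ∎

### B. Expansion around an equilibrium solution

Put $e_\omega=e^{i\omega u}-1$. By Fourier inversion, the tail of $T^HP-T\delta_0$ at the point $\tanh y$ equals
$$
\frac1{2\pi}\int\frac{e^{-i\omega y}}{i\omega}\;\mathbb Ee^{i\omega h}\,\Big(e^{i\omega H+zP[e_\omega]}-1\Big)\,d\omega. \tag{7}
$$
Interpolation between Sobolev orders $1$ and $2$ gives $\|e_\omega\|_V\le C|\omega|(1+|\omega|)^{3/4}$, while $|\mathbb Ee^{i\omega h}|\le e^{-\Delta^2\omega^2/2}$. Thus (7) extends to an entire function of $H$ and of $P-\delta_0$ in the complexification of $\mathbb X$. It takes values in the bounded tails with the supremum norm, and it is bounded on bounded sets.

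Let $p$ be the density of $\operatorname{artanh}x$ under $P_*$. By (1), it is positive and smooth with bounded derivatives. The derivatives $A=DT(P_*)$ and $w=\partial_HT^HP_*|_{H=0}$ are given by
$$
G_{A\mu}(\tanh y)=z\int p(y-u(x))\,u'(x)\,G_\mu(x)\,dx,\qquad G_w(\tanh y)=p(y).
$$

We use Jentzsch's theorem [17] for an integral operator on $L^2(-1,1)$ with a bounded, almost everywhere positive kernel. It states that the spectral radius $\Lambda$ is a positive, algebraically simple eigenvalue with positive left and right eigenfunctions, and that all other eigenvalues have smaller modulus.

The operator $A$ maps $\mathbb X$ boundedly into the $L^2$ tails, which embed compactly in $\mathbb X$. It is therefore compact on $\mathbb X$, with the same nonzero eigenvalues and multiplicities. Let $v$ be the right eigenvector and $\ell\in V$ the left one. Then $G_v>0$ and $\ell'>0$, and the eigenvalue equation shows that $\ell$ is smooth on $[-1,1]$. We normalize and define
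$$
\mathsf m(v)=v[\ell]=1,\qquad P_*[\ell]=0,\qquad b=w[\ell]>0,\qquad a=a(P)=P[\ell].
$$

**Lemma 2.**

(a) For all $P\in\mathcal P$, $\ \mathcal B(P)\le\phi+C\|P-TP\|^2$.

(b) Suppose $m_*=m_+$. Then $\Lambda\le1$, and the solutions of $P=T^HP$ near $(P_*,0)$ form an analytic curve satisfying (2). Moreover $k=1$ if and only if $\Lambda<1$.

(c) In the setting of (b), there is $r_0>0$ such that the following holds for $\|P-P_*\|\le r_0$, uniformly in $t\in[0,1]$. If $k=1$, then $\|P-P_*\|\le C\|X_t(P)\|$. If $k\ge2$, put $n=2k-1$. Then $zbK(v)=1$, and there are uniformly Lipschitz $V$-valued maps $L_t$, with $L_t(P_*)=\ell$, such that
$$
P-P_*=av+O\big(a^2+\|X_t(P)\|\big), \tag{8}
$$
$$
X_t(P)\big[L_t(P)\big]=(sa+bg\,a^n)(1+O(a)). \tag{9}
$$
In both cases $P_*$ is the only fixed point of $T_t$ in this ball.

The proof is in Appendix A. From now on we choose $P_*$ with $m_*=m_+$.

## IV. Computing the free energy density with the cavity method

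### A. The interpolating system

Give each pair $i<j$ a Poisson number, of mean $tz/N$, of factors $1+\theta\sigma_i\sigma_j$. Give each site the factor $e^{(h_i+H)\sigma_i}$, and a factor $1+\theta\sigma_ix$ for each point $x$ of an independent Poisson process of intensity $szP_*$. We take $|H|\le1$.

Let $F(t,H)$ be the logarithm of the partition function, and put
$$
\gamma_N(t,H)=\mathbb EF(t,H)-\frac z2\,sNK(P_*)-N\phi .
$$
The Poisson and Bernoulli graphs can be coupled so that they differ in $O(1)$ edges on average. At $t=0$ the sites are independent. Hence
$$
\gamma_N(1,0)=N(f_0-f_N)+O(1),\qquad \gamma_N(0,H)=N\big(m_*H+O(H^2)\big). \tag{10}
$$

Write $m_i=\langle\sigma_i\rangle$ and $c_{ij}=\langle\sigma_i\sigma_j\rangle-m_im_j$, and define
$$
\hat P=\frac1N\sum_i\delta_{m_i},\quad \hat m=\mathsf m(\hat P),\quad
\rho=\mathbb E\|\hat P-P_*\|^2,\quad
\varepsilon=\frac1N+\frac1{N^2}\sum_{i,j}\mathbb Ec_{ij}.
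$$
The FKG inequality gives $c_{ij}\ge0$, so $\hat P$ increases with $H$.

Gaussian integration by parts gives $\mathbb E[\hat m\sum_j\zeta_j]=\Delta N^{-1}\sum_{i,j}\mathbb Ec_{ij}$. By Cauchy–Schwarz we obtain the Schwartz–Soffer bound
$$
\varepsilon-\frac1N\le\frac1\Delta\sqrt{\frac{\operatorname{Var}\hat m}{N}}\le C\sqrt{\frac\rho N}. \tag{11}
$$

We also need Newman's covariance inequality [18]. Let $2\delta_iU$ be the largest change of a function $U$ when spin $i$ is flipped. The functions $\sum_i(\delta_iU)\sigma_i\pm U$ are increasing, so FKG implies
$$
|\langle UW\rangle-\langle U\rangle\langle W\rangle|\le\sum_{i,j}(\delta_iU)(\delta_jW)\,c_{ij}. \tag{12}
$$

Primes will refer to the cavity system, in which site $N$ and its factors are deleted. Let $i_1,\dots,i_d$ be the neighbours of $N$, listed with multiplicity. Let $\mathbf x$ consist of $m'_{i_1},\dots,m'_{i_d}$ and the points attached to site $N$. Below, $\Psi$ and $\Xi$ are evaluated at $(h_N+H,\mathbf x)$.

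**Lemma 3.** Uniformly in $t$ and $H$,
$$
\mathbb E\Big[\,|m_N-\Psi|+|F-F'-\Xi|+\frac1N\sum_{i<N}|m_i-m_i'|\,\Big]\le C\varepsilon, \tag{13}
$$
$$
\partial_t\gamma_N=\frac{zN}2\,\mathbb EK(\hat P-P_*)+O(N\varepsilon), \tag{14}
$$
$$
\gamma_N-\gamma_{N-1}=\mathbb E\mathcal B_t^H(\hat P)-\phi+O(\varepsilon). \tag{15}
$$
For any $\Phi:\mathcal P\to V$ whose norm and Lipschitz constant are at most $C$,
$$
\mathbb E\,X_t^H(\hat P)\big[\Phi(\hat P)\big]=O(\varepsilon).\qquad\text{In particular,}\quad \mathbb E\|X_t^H(\hat P)\|^2\le C\varepsilon. \tag{16}
$$

*Proof.* By (12), $\langle\prod_j(1\pm\theta\sigma_{i_j})\rangle'$ differs from $\prod_j(1\pm\theta m'_{i_j})$ by at most $C^d\sum_{j<l}c'_{i_ji_l}$. Both are at least $(1-\theta)^d$. The first two terms of (13) therefore obey a bound of the same form, uniformly in $h_N$.

Summing over $\sigma_N$ multiplies the cavity weight by a function of the neighbours whose maximum and minimum have ratio at most $C^d$. Hence $|m_i-m_i'|\le C^d\sum_jc'_{ii_j}$.

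The neighbours are independent and uniform, and $d$ is Poisson. Moreover $\mathbb E\sum c'_{ij}\le e^z\,\mathbb E\sum c_{ij}$, because $d=0$ with probability at least $e^{-z}$, independently of the cavity system. This proves (13), and also $\mathbb E\|\hat P-\hat P'\|\le C\varepsilon$.

Given the cavity system, $\mathbf x$ is Poisson with intensity $z\big(t(1-1/N)\hat P'+sP_*\big)$. So $\Psi$ has conditional law $T_t^H\hat P'$, up to $O(1/N)$ in total variation. By exchangeability, the first expectation in (16) equals $\mathbb E(\delta_{m_N}-T_t^H\hat P)[\Phi(\hat P)]$. Replacing $m_N$ by $\Psi$ and $\hat P$ by $\hat P'$ shows that it is $O(\varepsilon)$. For the second claim, take for $\Phi$ the Riesz representative of $X_t^H$.

Differentiating the Poisson intensities gives
$$
\partial_t\mathbb EF=\frac zN\sum_{i<j}\mathbb E\log(1+\theta\langle\sigma_i\sigma_j\rangle)-zN\,\mathbb EK(\hat P,P_*),
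$$
which implies (14).

Finally, (13) gives $\mathbb E(F-F')=\mathbb E\psi^H(t\hat P+sP_*)+O(\varepsilon)$. The system of size $N-1$ is obtained from the cavity system by adding a Poisson number of uniform edges, with mean $tz/2+O(1/N)$. By the same factorization, this adds $\frac{tz}2\mathbb EK(\hat P)+O(\varepsilon)$ to $\mathbb EF'$. Subtraction yields (15). ∎

Equation (16) makes $\hat P$ an approximate fixed point. The next lemma, proved in Appendix B, says which fixed point is selected. Let $I=[0,1]$ if the equilibrium solution is unique. Otherwise let $I=[0,t_0]$, with any $t_0<1$.

**Lemma 4.** For every $r>0$ there are $\delta,C>0$ such that the following holds for $|H|\le\delta$.

(a) For $t\in I$, with probability at least $1-C/N$, we have $\|\hat P-P_*\|\le r$.

(b) For $t\in[0,1]$, with probability at least $1-C/N$, there is $Q\in\mathcal P$ with $\hat P\preceq Q$ and $\|Q-P_*\|\le r$.

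### B. Regular points

Assume case 1 of Theorem 1 and take $H=0$. Lemmas 2(c) and 4(a), together with (16) and (11), give
$$\rho\le C\varepsilon\le C/N+C\sqrt{\rho/N}.$$
Hence $\rho$ and $\varepsilon$ are $O(1/N)$, uniformly in $t$. Integrating (14) gives $\gamma_N(1,0)=O(1)$. By (10), this proves case 1.

### C. Phase coexistence

By (15), Lemma 2(a), (16) and (11),
$$\gamma_N(1,0)-\gamma_{N-1}(1,0)\le CN^{-1/2}.$$
Summing over $N$ gives the upper bound in case 3.

For the lower bound, fix $\xi>0$ and put $H=\xi/\sqrt N$. Since $H^2\le C\varepsilon$, Eq. (16) gives $\mathbb E\|X_t(\hat P)\|^2\le C\varepsilon$.

By Lemma 2(c), there is a ball of radius $r_1$ around $P_*$ in which $K(P-P_*)\ge-C\|X_t(P)\|^2$. Suppose $\hat P$ lies outside this ball and the event of Lemma 4(b) holds. For $r$ small enough, (3) then gives
$$
K(\hat P-P_*)\ge K(\hat P-Q)-Cr\ge c(r_1-r)^2-Cr\ge0 .
$$
Thus (14) yields $\partial_t\gamma_N\ge-CN\varepsilon$ on all of $[0,1]$.

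By (11) and Lemma 4(a), $\sqrt N\varepsilon$ is bounded and tends to zero for each $t<1$. Dominated convergence and (10) give the first of the inequalities
$$
\frac{\gamma_N(1,\xi/\sqrt N)}{\sqrt N}\ge m_+\xi-o(1),\qquad
\frac{\gamma_N(1,-\xi/\sqrt N)}{\sqrt N}\ge-m_-\xi-o(1).
$$
The second follows by reversing all spins and fields.

By (11), the second derivative of $\gamma_N(1,\xi/\sqrt N)/\sqrt N$ in $\xi$ is at most $1/\Delta$. Therefore
$$
\frac{\gamma_N(1,0)}{\sqrt N}\ge\frac{m_+-m_-}2\,\xi-\frac{\xi^2}{2\Delta}-o(1).
$$
Choose $\xi=\Delta(m_+-m_-)/2$, which is positive by Lemma 1(c). This proves case 3.

## V. Computing the correction at a critical point

We now assume case 2, and put $n=2k-1\ge3$ and $\alpha=N^{-1/(2n)}$. We take $H=\xi/\sqrt N$, and all estimates are uniform for $\xi$ in a bounded interval. We write $a=a(\hat P)$.

Decrease $r_0$ so that the factor $1+O(a)$ in (9) is at least $1/2$. Extend $L_t$ to $\mathcal P$ by multiplying it by a nonnegative Lipschitz cutoff that equals one near $P_*$. By Lemma 4(a), the cutoff matters only with probability $O(1/N)$.

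### A. Size of the fluctuations

Apply (16) with $\Phi=aL_t$. Equations (9) and (11) give
$$
\mathbb E\,[sa^2+a^{n+1}]\le C\big(1/N+\sqrt{\rho/N}\big).
$$
Equations (8) and (16) give $\rho\le C(\mathbb Ea^2+\varepsilon)$. By (11) it follows that $\rho\le C(\mathbb Ea^2+1/N)$. Combining these bounds with Jensen's inequality, we obtain
$$
\rho\le C\min\Big(\alpha^2,\frac1{Ns^2}\Big),\qquad
\varepsilon+\mathbb Ea^{n+1}\le C\alpha^{n+1},\qquad
\mathbb E\|\hat P-P_*-av\|\le C\alpha^2. \tag{17}
$$

Fix $\eta\in(0,1]$. A superscript $+$ will denote the same sample in the field $(\xi+\eta)/\sqrt N$. Put $D_i=m_i^+-m_i\ge0$. Since $\partial_\xi\mathbb E\hat m\le\sqrt N\varepsilon$, we have $\mathbb ED_i\le C\eta\alpha$.

We next show that this response is spread over the sites, in the sense that
$$
\mathbb ED_i^2=o(\alpha). \tag{18}
$$
Let $e_i=u(m_i^+)-u(m_i)$, which is bounded and comparable to $D_i$. Choose an integer $p\ge3$ with $z\theta^p<1$. The function $y\mapsto u(\tanh y)$ is $\theta$-Lipschitz, so (13) gives
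$$
\mathbb Ee_N^p\le\theta^p\,\mathbb E\Big(\sum_{j\le d}e'_{i_j}\Big)^p+CN^{-1/2}
\le z\theta^p\,\mathbb Ee_N^p+C\alpha^2 .
$$
In the last step, the terms involving two different indices $j$ contribute at most $C\,\mathbb E(N^{-1}\sum_ie_i')^2\le C\alpha^2$. Hence $\mathbb Ee_N^p\le C\alpha^2$. Hölder's inequality between the first and $p$-th moments gives $\mathbb Ee_N^2\le C\alpha^{1+1/(p-1)}$, which proves (18). By (13), the same estimate holds in the cavity system.

### B. Limit law

Define
$$
q(x)=z\int\frac{\theta y}{1+\theta xy}\;\ell\Big(\frac{y+\theta x}{1+\theta xy}\Big)P_*(dy),\qquad
\kappa=\int_{-1}^1q(x)G_v(x)\,dx. \tag{19}
$$
Fix $\tau>0$ and take $s=\tau\alpha^{n-1}$. Put $M_\xi=a/\alpha$ and $\Theta(x)=\tau x+bg\,x^n$.

**Lemma 5.** We have $\kappa>0$, and $\Theta(M_0)$ converges in law to a centred Gaussian of variance $b\kappa$.

*Proof.* Introduce the smoothed magnetization
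$$
Y_\xi=\frac{F^+-F-m_*\eta\sqrt N}{\eta\alpha\sqrt N}.
$$
It is the average of $(\hat m-m_*)/\alpha$ over $[\xi,\xi+\eta]$. Hence
$$
\partial_\xi Y_\xi=\frac{\hat m^+-\hat m}{\eta\alpha},\qquad \mathbb E|Y_\xi-M_\xi|\le C\eta+o(1). \tag{20}
$$
For $\varphi\in C_c^2(\mathbb R)$ and fixed $\eta$, we evaluate
$$\mathcal I=\sqrt N\;\mathbb E\Big[\varphi(Y_\xi)\,X_t^H(\hat P)[L_t(\hat P)]\Big]$$
in two ways.

First, $X_t^H=X_t-Hw+O(|H|\,\|P-P_*\|+H^2)$. So (9) and (17) give
$$
\mathcal I=\mathbb E\big[\varphi(Y_\xi)(\Theta(M_\xi)-b\xi)\big]+o(1). \tag{21}
$$

Second, exchangeability and (13) give $\mathcal I=\sqrt N\,\mathbb E[\varphi(Y_\xi)\Omega]+O(\alpha)$, where
$$\Omega=(\delta_\Psi-T_t^H\hat P')[L_t(\hat P')].$$
The variable $\Omega$ is bounded, and its conditional mean given the cavity system is $O(1/N)$.

Define $Y'$ like $Y_\xi$, with $F'$ in place of $F$. By (13),
$$Y_\xi=Y'+\frac{\Xi^+-\Xi}{\eta\alpha\sqrt N}$$
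up to an $L^1$ error $O(\alpha^{n+1})$. Also $|\Xi^+-\Xi|\le C(1+d)$, and $1/(N\alpha^2)\le\alpha^{n+1}$ because $n\ge3$. Taylor expansion of $\varphi$ therefore yields
$$
\mathcal I=\frac1{\eta\alpha}\,\mathbb E\big[\varphi'(Y')\,\Omega\,(\Xi^+-\Xi)\big]+O(\alpha).
$$

The second derivatives of $\Xi$ in $\mathbf x$ are uniformly bounded. By (18), we may replace $\Xi^+-\Xi$ by $\sum_{j\le d}D'_{i_j}\,\partial_{x_j}\Xi$, with $L^1$ error $o(\alpha)$. If $y$ is the value of $\Psi$ with $x_j$ removed, then
$$
\partial_{x_j}\Xi=\frac{\theta y}{1+\theta x_jy},\qquad \Psi=\frac{y+\theta x_j}{1+\theta x_jy}.
$$
By the Mecke formula, the conditional mean of $\Omega\sum_jD'_{i_j}\partial_{x_j}\Xi$ given the cavity system is
$$
\frac1N\sum_{i<N}D_i'\,\Big(q(m_i')+O\big(\|\hat P'-P_*\|+s+N^{-1/2}\big)\Big).
$$
The error term contributes $O(\alpha^2)$ in $L^1$.

Let $\bar q$ be a primitive of the smooth function $q$. By (13) and (18), the main term equals $(\hat P^+-\hat P)[\bar q]$ up to $o(\alpha)$ in $L^1$. By (17), it equals $\kappa(\hat m^+-\hat m)$ to the same accuracy. Since $Y'-Y_\xi\to0$ in probability and $(\hat m^+-\hat m)/\alpha$ is bounded in $L^2$, Eq. (20) gives
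$$
\mathcal I=\kappa\,\partial_\xi\,\mathbb E\varphi(Y_\xi)+o(1). \tag{22}
$$

The laws of $M_\xi$ are tight. They are also uniformly Lipschitz in $\xi$ for the total variation distance, because changing $\xi$ to $\xi'$ shifts the Gaussian vector $(\zeta_i)$ by a vector of length $|\xi-\xi'|/\Delta$. So every subsequence has a further subsequence along which they converge, for all $\xi$, to probability laws $\pi_\xi$ with the same Lipschitz property.

Equate (21) and (22), integrate in $\xi$, let $N\to\infty$, and then let $\eta\to0$. The replacement of $Y_\xi$ by $M_\xi$ is justified by (20), Hölder's inequality and $\mathbb EM_\xi^{n+1}\le C$. We obtain
$$
\kappa\,(\pi_\xi-\pi_0)[\varphi]=\int_0^\xi\pi_{\xi'}\big[(\Theta-b\xi')\varphi\big]\,d\xi' .
$$

If $\kappa=0$, then $\pi_\xi$ is the point mass at $\Theta^{-1}(b\xi)$, which contradicts continuity in total variation. So $\kappa\ne0$. On each bounded interval of the real line, the identity is then a linear differential equation for measures with a bounded coefficient. Its unique solution is
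$$
\pi_\xi=\exp\Big(\frac{\xi\Theta-b\xi^2/2}\kappa\Big)\,\pi_0 .
$$
Each $\pi_\xi$ has mass one, so $\pi_0[e^{r\Theta}]=e^{b\kappa r^2/2}$ for every real $r$. This forces $\kappa>0$ and identifies every subsequential limit. ∎

### C. The amplitude

Take $H=0$. By (11) and (17), $\int_0^1N\varepsilon\,dt=O(\log N)$. On a ball of small radius $r$ around $P_*$, Eq. (8) gives
$$|K(P-P_*)-K(v)a^2|\le Cra^2+C_r\|X_t(P)\|^2 .$$
Insert this in (14) and use (16), (17) and Lemma 4(a), with $r$ arbitrarily small. Since $zK(v)=1/b$, we find
$$
\frac{\gamma_N(1,0)}{N\alpha^{n+1}}=\frac1{2b}\int_0^{\alpha^{1-n}}\mathbb EM_0^2\;d\tau+o(1).
$$

By (17), the integrand is at most $C\min(1,\tau^{-2})$. By Lemma 5 and the bound on the $(n+1)$-th moment, it converges to $\mathbb Ex_\tau^2$, where
$$\tau x_\tau+bg\,x_\tau^n=W,\qquad W=\sqrt{b\kappa}\,\zeta .$$
For $W>0$, integration by parts gives
$$
\int_0^\infty x_\tau^2\,d\tau=\int_0^{x_0}2(W-bg\,x^n)\,dx=\frac{2n}{n+1}\,W\Big(\frac W{bg}\Big)^{1/n}.
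$$
The case $W<0$ is symmetric. Since $\alpha^{n+1}=N^{-k/(2k-1)}$, case 2 of Theorem 1 follows, with
$$
\boxed{\;\mathcal A=\frac{2k-1}{2k}\;g^{-\frac1{2k-1}}\Big(\frac\kappa b\Big)^{\frac k{2k-1}}\;\mathbb E|\zeta|^{\frac{2k}{2k-1}}\;} \tag{23}
$$
This completes the proof of Theorem 1.

The formula has a simple reading. Integrating the equation of state (2) gives a singular term $\frac n{n+1}g^{-1/n}|H|^{1+1/n}$. The difference $f_0-f_N$ is asymptotic to the average of this term over a Gaussian uniform field of variance $\kappa/(bN)$.

## VI. Constructing critical points of every order

We now prove Theorem 2. We first design the equation of state of a fully connected model, and then show that it survives at finite degree.

Let $n=2k-1$. For $\mathbf c=(c_1,c_3,\dots,c_{n-2})$, put
$$
p_{\mathbf c}(m)=-\frac{m^n}{2n}+\sum_{j<n,\ j\text{ odd}}c_jm^j .
$$
For some $\delta\in(0,1)$ and all $|\mathbf c|\le\delta$, the function $m+p_{\mathbf c}(m)$ is increasing on $[-1-\delta,1+\delta]$ and takes values in $(-1,1)$ there. Let $U$ be the symmetric random variable whose distribution function is $(1+m+p_{\mathbf c}(m))/2$ on that interval, with its remaining mass at $\pm2$. Set
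$$
h=-\lambda U+\zeta,\qquad \theta=\lambda/z .
$$

*The limit $\lambda\to\infty$.* The function $y\mapsto\mathbb E\tanh(y+\zeta)$ is the convolution of the sign function with a Schwartz probability density. So $\mathbb E\tanh(h+\lambda m)$ is a mollification, at scale $1/\lambda$, of the bounded function $\mathbb E\operatorname{sign}(m-U)$. The latter equals $m+p_{\mathbf c}(m)$ near $[-1,1]$. Therefore, uniformly in $\mathbf c$,
$$
\mathbb E\tanh(h+\lambda m)-m\longrightarrow p_{\mathbf c}(m)\quad\text{in }C^n[-1,1]. \tag{24}
$$

*The limit $z\to\infty$ at fixed $\lambda$.* We have $ze_\omega\to i\omega\lambda x$ in $V$, with $\|ze_\omega\|_V\le C|\omega|(1+|\omega|)^{3/4}$ uniformly in large $z$. By (7), $T^H$ converges uniformly on bounded complex sets, and uniformly in $\mathbf c$. The limit depends on $P$ only through $\mathsf m(P)$. For real arguments it is the law of $\tanh(h+H+\lambda\mathsf m(P))$.

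Write $P=\delta_0+\frac m2(\delta_1-\delta_{-1})+y$, with $\mathsf m(y)=0$. The equation $P=T^HP$ splits into an equation for $y$ and an equation for $m$. For complex $|m|<2$ and $|H|<1$, the right side of the first equation converges to a bounded map that does not depend on $y$. By Cauchy's estimates, for large $z$ it is a contraction of a fixed large ball, chosen to contain the $y$-components of all $P\in\mathcal P$.

Its solution is analytic in $(m,H)$ and continuous in $\mathbf c$. Substituting it in the second equation gives a scalar equation $\Gamma_{\mathbf c}(m,H)=0$, where
$$
\Gamma_{\mathbf c}(m,H)=\mathsf m(T^HP)-m\longrightarrow\mathbb E\tanh(h+H+\lambda m)-m
$$
with all derivatives. By spin reversal, $\Gamma_{\mathbf c}(\cdot,0)$ is odd.

*Tuning the parameters.* Fix a large $\lambda$, and then take any sufficiently large $z$. By (24), $\Gamma_{\mathbf c}(\cdot,0)$ is as close to $p_{\mathbf c}$ in $C^n[-1,1]$ as we wish. In particular $\partial_m^n\Gamma_{\mathbf c}(\cdot,0)<0$ on $[-1,1]$. We also have $\partial_H\Gamma_{\mathbf c}(0,0)>0$.

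The continuous map
$$
\mathbf c\longmapsto\mathbf c-\big(\partial_m^j\Gamma_{\mathbf c}(0,0)/j!\big)_{j<n,\ j\text{ odd}}
$$
sends the ball $|\mathbf c|\le\delta$ into itself. By Brouwer's theorem it has a fixed point. There, all $m$-derivatives of $\Gamma_{\mathbf c}$ of order less than $n$ vanish at $(0,0)$.

By Taylor's theorem, $m=0$ is then the only zero of $\Gamma_{\mathbf c}(\cdot,0)$ in $[-1,1]$. The cavity equation thus has exactly one solution. Solving $\Gamma_{\mathbf c}(m,H)=0$ for $H$ gives (2) with exponent $n$. ∎

The same family contains the other two cases of Theorem 1. At $\mathbf c=(-\delta,0,\dots,0)$ we have $\partial_m\Gamma_{\mathbf c}<0$ on $[-1,1]$, which gives case 1. At $\mathbf c=(\delta,0,\dots,0)$, a unique equilibrium solution would have $m_*=0$ by symmetry. Its equation of state would then have negative slope, contradicting (2). So case 3 holds there.

## VII. Summary and Conclusions

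For ferromagnets with fields of the form (1), at positive temperature, the $O(1/N)$ scaling studied in Ref. [1] holds exactly when the equilibrium solution is unique and $\Lambda<1$. At all other points, $f_N$ lies below its limit by at least $cN^{-2/3}$ for large $N$. No exponent strictly between $2/3$ and $1$ occurs.

The models of Theorem 2 have a single cavity solution, and by (11) their averaged connected correlations vanish as $N\to\infty$. Their exponents nevertheless approach $1/2$. The general bound $O(N^{-1/2})$ therefore cannot be improved by any fixed power, even for a single replica symmetric state.

We have not derived the coefficient of Ref. [1] in case 1, or the exact amplitude in case 3. Zero temperature is not covered, since the proofs of (13) and (18) use $\theta<1$.

## Appendix A: Proof of Lemma 2

Until stated otherwise, $P_*$ is any equilibrium solution.

*Stability.* Suppose $\Lambda>1$, and regard $A$ as an operator on tails. Choose a smooth cutoff $0\le\chi\le1$, with compact support in $(-1,1)$, such that $\chi A$ has spectral radius $\Lambda'>1$. This is possible because the spectral radius is norm continuous on compact operators. Jentzsch's theorem on $\{\chi>0\}$ gives a nonzero $G\ge0$ with $\chi AG=\Lambda'G$. This function is smooth and compactly supported, and
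$$AG-G\ge(1-1/\Lambda')AG>0 .$$

Let $\mu$ have tail $G$. Since $P_*$ has a positive continuous density on $(-1,1)$, the measure $P=P_*+r\mu$ belongs to $\mathcal P$ for small $r>0$. On the support of $\chi$, the tail of $TP-P$ is $r(AG-G)+O(r^2)>0$. Elsewhere it equals the tail of $TP-P_*$, which is nonnegative. Lemma 1(a) therefore gives $\mathcal B(P)\le\phi$. But (4) gives
$$\mathcal B(P)=\phi+\frac z2r^2K(A\mu-\mu,\mu)+O(r^3)>\phi .$$
Hence $\Lambda\le1$, and $A$ has spectral radius less than one on $\mathbb Y=\{\mu:\mu[\ell]=0\}$.

*The curve of solutions.* Since $b>0$, the equation $a(T^HP)=a(P)$ determines an analytic function $H=\hat H(P)$ near $P_*$. The map $P\mapsto T^{\hat H(P)}P$ preserves $\mathcal P$ and each slice of constant $a$. Its derivative at $P_*$ along $\mathbb Y$ is $A$. In an equivalent norm, it is therefore a contraction of a small ball around $P_*+av$ in each nearby slice.

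Each such ball meets $\mathcal P$, because it contains $T^HP_*$ for a suitable small $H$. So its unique fixed point $P_a$ lies in $\mathcal P$. By the implicit function theorem, $P_a$ and $H(a)=\hat H(P_a)$ are analytic in $a$.

Let $\dot P$ be the derivative of $P_a$ at $a=0$. Then $(1-A)\dot P=H'(0)w$, so $H'(0)=(1-\Lambda)/b$. If $\Lambda=1$, then $\dot P=v$. Otherwise $\dot P=H'(0)\sum_{j\ge0}A^jw$. In both cases $\dot P$ has a positive tail, so $\mathsf m(\dot P)>0$ and $K(w,\dot P)>0$.

The measure $P_a=T^{H(a)}P_a$ is comparable with $TP_a$. By Lemma 1(a) and (4),
$$
\mathcal B(P_a)\le\phi,\qquad \frac d{da}\mathcal B(P_a)=-zH(a)\big(K(w,\dot P)+O(a)\big). \tag{A1}
$$

*Part (a).* Near $P_*$, write $P=P_a+y$ with $y\in\mathbb Y$. Then
$$P-TP=(1-A)y+H(a)w+o(\|y\|+|H(a)|).$$
Since $w\notin\mathbb Y$, the norm $\|P-TP\|$ is comparable to $\|y\|+|H(a)|$. Integrating (4) from $P_a$ to $P$ proves the inequality near $P_*$.

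Finitely many such open neighbourhoods cover the equilibrium solutions. Outside them, the set $\{\mathcal B\ge\phi\}$ is compact and contains no fixed point, so $\|P-TP\|$ is bounded below on it. This proves (a).

*Part (b).* Now let $m_*=m_+$. If $H(a)$ vanished identically, the $P_a$ with small $a>0$ would be equilibrium solutions of larger magnetization. So $H(a)$ has a first nonzero Taylor coefficient. By (A1), this coefficient is positive and has odd degree. The degree is one exactly when $\Lambda<1$. When $\Lambda=1$ we have $\mathsf m(P_a)-m_*=a+O(a^2)$, so $H(a)=ga^n(1+O(a))$ with the $g$ of (2).

*Part (c).* We have $DX_t(P_*)=1-tA$. If $\Lambda<1$, this operator is uniformly invertible, which proves the claim.

Let $\Lambda=1$, and let $\Pi\mu=\mu-\mu[\ell]v$. The operator $1-tA$ commutes with $\Pi$ and is uniformly invertible on $\mathbb Y$. Hence
$$P\mapsto(a,y)=\big(a(P),\Pi X_t(P)\big)$$
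is an analytic change of coordinates near $P_*$, with bounds uniform in $t$. The point with coordinates $(a,0)$ is $P_*+av+O(a^2)$. This gives (8).

In these coordinates write $X_t(P)[\ell]=R(a,y)$, and note that $\partial_yR(0,0)=0$. Define
$$
L_t(P)=\ell-\Big(\int_0^1\partial_yR(a,ry)\,dr\Big)\circ\Pi .
$$
Then $L_t(P_*)=\ell$, and $X_t(P)[L_t(P)]=R(a,0)$ depends on $P$ only through $a$. We may therefore evaluate it at $P_a$, where
$$
X_t(P_a)=T^{H(a)}P_a-T\big(P_a-s(P_a-P_*)\big)=H(a)\,(w+O(a))+sa\,(v+O(a)).
$$
Since $H(a)$ and $sa$ do not have opposite signs, (9) follows. Together, (8) and (9) exclude other fixed points of $T_t$ in a small ball.

Finally, $\partial_H\psi^H(P)=\mathsf m(T^HP)$. Symmetry of the second derivatives of $\psi^H$ gives
$$K(A\mu,\mu')=K(\mu,A\mu'),\qquad zK(w,\mu)=\mathsf m(A\mu).$$
These identities hold on the span of $\mathcal P-P_*$, and so on $\mathbb X$ by density. The first makes $K(v,\cdot)$ a left eigenvector, so $K(v,\mu)=K(v)\mu[\ell]$. The second then gives $zbK(v)=zK(w,v)=\mathsf m(v)=1$. ∎

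## Appendix B: Proof of Lemma 4

*Step 1: an upper bound in a field.* We claim that
$$
\limsup_{N\to\infty}\ \sup_{t\in I}\frac{\gamma_N(t,H)}N\le m_*H+o(|H|)\qquad(H\to0), \tag{B1}
$$
and that for $H\downarrow0$ this also holds with $[0,1]$ in place of $I$.

By (15), (16), (11) and compactness, the left side is at most the maximum of $\mathcal B_t^H(P)-\phi$ over the allowed $t$ and the fixed points $P$ of $T_t^H$. Such a $P$ is comparable with $T_tP$. Hence
$$\mathcal B_t(P)\le\phi,\qquad \mathcal B_t^H(P)=\mathcal B_t(P)+H\mathsf m(P)+O(H^2).$$

Suppose the claim fails along a sequence $H\to0$ of constant sign. A limit point $(t,P)$ of the maximizers then satisfies
$$P=T_tP,\qquad \mathcal B_t(P)=\phi,\qquad \operatorname{sign}(H)\,(\mathsf m(P)-m_*)>0 .$$
For $t<1$ this contradicts Lemma 1(b). For $t=1$ it contradicts uniqueness of the equilibrium solution or, when $H>0$, the choice $m_*=m_+$.

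*Step 2: concentration of field averages.* Put
$$Q^\pm=\frac1\delta\int_\delta^{2\delta}\hat P(t,\pm H)\,dH .$$
By (12), adding one Poisson factor on a set $S$ of sites changes $\hat P$ by at most
$$\frac CN\sum_{i\in S}\sum_jc_{ij}=\frac CN\sum_{i\in S}\partial_Hm_i .$$
Integrating in $H$, we see that it changes $Q^\pm$ by at most $C/(\delta N)$. In the same way, $Q^\pm$ is $C/(\delta N)$-Lipschitz in each $h_i$. The Efron–Stein and Poisson Poincaré inequalities, and the Poisson differentiation formula, give
$$
\mathbb E\|Q^\pm-\mathbb EQ^\pm\|^2\le C_\delta/N,\qquad\|\partial_t\mathbb EQ^\pm\|\le C_\delta. \tag{B2}
$$

For $|H|\le\delta$ we have $Q^-\preceq\hat P(t,H)\preceq Q^+$. By (3) and the convexity of $F$ in $H$,
$$
\|\hat P(t,H)-Q^+\|\le C\,\mathsf m(Q^+-Q^-),\qquad
\mathbb E\,\mathsf m(Q^+-Q^-)\le\frac{\gamma_N(t,2\delta)+\gamma_N(t,-2\delta)-2\gamma_N(t,0)}{N\delta}. \tag{B3}
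$$

*Step 3: continuity in $t$.* We may assume $r<r_0$. Write $\rho(t)$ for $\rho$ at $H=0$. Suppose that $\rho\le\eta$ on $[0,t]\subset I$. Then (14) gives $\gamma_N(t,0)\ge-CN\eta-C\sqrt N$. By (B1), the expectation in (B3) is at most
$$o_{\delta\to0}(1)+C\eta/\delta+o_{N\to\infty}(1).$$

Choose $\delta$ small, and then $\eta<r^2/32$ small. For large $N$, (B2), (B3) and Chebyshev's inequality show that, with probability at least $1-C/N$, all the $\hat P(t,H)$ with $|H|\le\delta$ lie within $r/4$ of $\mathbb EQ^+$. By Markov's inequality, $\hat P(t,0)$ lies within $r/4$ of $P_*$ with probability greater than $1/2$. Thus $\|\mathbb EQ^+-P_*\|\le r/2$, and the conclusion of (a) holds at this $t$.

Now $P_*$ is the only fixed point of any $T_t$ in the ball of radius $r$, and $\mathbb E\|X_t(\hat P)\|^2\to0$ uniformly in $t$. By compactness, $\rho(t)\le\eta/2$ for all $N$ above a threshold that does not depend on $t$.

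The function $\rho$ is continuous. Also $\rho(0)=O(1/N)$, since at $t=0$ the $m_i$ are i.i.d. with law $P_*$. Hence $\rho$ never reaches $\eta$ on $I$. This proves (a).

*Step 4: the one-sided statement.* Fix $t<1$. By (a), $\hat P(t,0)\to P_*$ in mean, and $\gamma_N(t,0)=o(N)$. Convexity gives $\gamma_N(t,\delta)\ge N(m_*\delta-o(1))$. The one-sided version of (B1), at $H=2\delta$, then gives
$$\limsup_N\mathbb E\,\mathsf m(Q^+)\le m_*+\omega(\delta),$$
where $\omega(\delta)\to0$ as $\delta\to0$ and $\omega$ does not depend on $t$.

Since $Q^+\succeq\hat P(t,0)$, Eq. (3) implies $\limsup_N\|\mathbb EQ^+-P_*\|\le C\omega(\delta)$. The Lipschitz bound in (B2) makes this uniform on $[0,1]$. For small $\delta$, the variance bound in (B2) now proves (b) with $Q=Q^+$. ∎
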